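\documentclass[a4paper,12pt]{amsart}

\usepackage{geometry}
\usepackage[inline]{enumitem}
\usepackage{amssymb}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\supp}{supp}
\newcommand{\R}{\mathbb R}
\newcommand{\Meas}[1][\R^d]{\mathcal M\left(#1\right)}
\newcommand{\ip}[2]{\left\langle #1, #2 \right\rangle}

\title[Partial Reconstruction from Halfspace Depth]{Partial Reconstruction from Halfspace Depth: A~Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The halfspace depth of a finite Borel measure $\mu$ in $\R^d$ need not determine $\mu$, but it does restrict where the mass of $\mu$ can lie. Laketa and Nagy proved that the support of $\mu$ is contained in the closure of the union of the depth contours, and that the atoms of $\mu$ are extreme points of central regions and produce jumps of the depth. Their argument rests on the theory of flag halfspaces. We give a short self-contained proof of the full theorem that uses only ordinary halfspaces. All three claims come from one inequality: the depth at a point of a ball is at least its depth with respect to the mass inside the ball, plus the infimum of the depth on the bounding sphere.
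\end{abstract}

\maketitle

\section{The Depth Reconstruction Problem: Support and Atoms}

Consider a finite Borel measure $\mu$ in $\R^d$. For $x \in \R^d$ and $u \in \R^d \setminus \{0\}$, let
    \[ H_{x,u} = \left\{ y \in \R^d \colon \ip{y-x}{u} \geq 0 \right\} \]
be the closed halfspace with inner normal $u$ whose boundary passes through $x$. The \emph{halfspace depth} of $\mu$ is the function
    \begin{equation} \label{depth}
    D(x;\mu) = \inf_{u \neq 0} \mu(H_{x,u}), \qquad x \in \R^d.
    \end{equation}
It was proposed by Tukey \cite{Tukey} as a means of ranking multivariate data. Its uses in statistics and in geometry are surveyed in \cite{NSW}.

The \emph{reconstruction problem} asks how much of $\mu$ can be read off from~\eqref{depth}. A measure consisting of finitely many atoms can be recovered completely \cite{SR,LN2021}, while for $d \geq 2$ there are distinct probability measures with the same depth \cite{Nagy}. For an arbitrary $\mu$, Laketa and Nagy \cite[Theorem~3]{LN2022} proved that \begin{enumerate*}[label=(\roman*)] \item the support of $\mu$ lies in the closure of the union of the depth contours, also after restriction to a subspace; \item atoms are extreme points of upper level sets of the depth; and \item the depth jumps at an atom, along any line coming from a deeper point. \end{enumerate*}

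Their proof, the only one known to us, works with \emph{flag halfspaces}. These are unions of a point and of relatively open halfspaces of dimensions $1, \dots, d$, each lying in the relative boundary of the next. Two results are imported from a companion manuscript. The first \cite[Lemma~1]{LN2022} says that the depth is always attained by a flag halfspace. It is proved in \cite[Theorem~1]{PLN} by compactness, two limiting arguments and induction on the dimension. Claims (ii) and (iii) are derived from it by a further descent through the layers of the flag. The second \cite[Lemma~2]{LN2022} says that a relatively open set of constant depth with more than one point has no mass, and is the substance of claim~(i). Further applications of flag halfspaces appear in \cite{LPN}.

The purpose of this note is to prove the theorem without either of those results. We never look for a set that attains the infimum in~\eqref{depth}. Instead we bound the mass of \emph{every} halfspace $H_{x,u}$ from below, and the same bound serves for all three claims. Apart from elementary topology, the proof uses only Fatou's lemma and the fact that a non-empty convex set has non-empty interior in its affine hull.

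Section~\ref{section:preliminaries} presents two lemmas and their relation to earlier work. The theorem is stated in Section~\ref{section:main} and illustrated in Section~\ref{section:examples}. The entire proof, including that of both lemmas, is in the Appendix.

\section{Preliminaries: Restricted Measures and Positive Depth} \label{section:preliminaries}

\subsubsection*{Notations.}

All subspaces are affine. The affine hull of a set $C$ is $\aff(C)$, and the dimension of $C$ is that of $\aff(C)$. Closure and boundary relative to a subspace $A$ are written $\cl_A$ and $\bd_A$, with the index dropped for $A = \R^d$. Given a subspace $A$ of dimension at least one, $c \in A$ and $r > 0$, we call
    \begin{equation} \label{ball}
    B = \left\{ y \in A \colon \Vert y - c \Vert < r \right\} \quad \mbox{and} \quad S = \left\{ y \in A \colon \Vert y - c \Vert = r \right\}
    \end{equation}
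a \emph{ball} in $A$ and its \emph{sphere}. In particular, the open segment $L(y,z)$ joining two points $y \neq z$ is a ball in the line through them, and its sphere is $\{y,z\}$. A point of a convex set $C$ is \emph{extreme} if it lies in no segment $L(y,z)$ with $y, z \in C$.

The finite Borel measures in $\R^d$ form the set $\Meas$. The support of $\mu \in \Meas$ is $\supp(\mu)$, and its restriction to a Borel set $E$ is $\mu|_E = \mu(\,\cdot \cap E) \in \Meas$. The \emph{central regions} of $\mu$ are the convex sets
    \[ D_\alpha(\mu) = \left\{ x \in \R^d \colon D(x;\mu) \geq \alpha \right\}, \qquad \alpha \geq 0. \]

\subsection{The depth inside a ball}

Take a halfspace whose boundary cuts a ball $B$, and slide it until it has just left $B$. It loses all the mass it had in $B$, and what remains is at least the depth of a point of the sphere. This is the idea of our main tool.

\begin{lemma} \label{lemma:ball}
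Let $\mu \in \Meas$, and let $B$ and $S$ be as in~\eqref{ball}. Then
    \begin{equation} \label{key}
    D(x;\mu) \geq D(x;\mu|_B) + \inf_{w \in S} D(w;\mu) \qquad \mbox{for all } x \in B.
    \end{equation}
\end{lemma}

Sliding fails only if the boundary of the halfspace contains all of $A$. Such a halfspace has to be tilted first, as the following example shows.

\begin{example} \label{example:tilt}
Let $\mu \in \Meas[\R^2]$ consist of a unit atom at the origin $x$ and of the standard Gaussian distribution on the line $\R \times \{-1\}$. Let $B = L(y,z)$ for $z = -y = (1,0)$. The depth $D(x;\mu) = 1$ is attained only by the halfplane with normal $u = (0,1)$, and moving that halfplane to $y$ or $z$ does not change it. For $u_n = (1/n,1)$, however, $\mu(H_{x,u_n})$ still tends to $1$, while $H_{z,u_n} \subseteq H_{x,u_n} \setminus \{x\}$. Hence $D(z;\mu) = 0$, and~\eqref{key} holds with equality.
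\end{example}

Both moves have precedents. A minimizing flag halfspace is translated off an atom in \cite[Appendix~A]{LN2022}. The tilt is one of the steps in the proof of \cite[Theorem~1]{PLN}; for related arguments with empirical measures see \cite{DM}. What we add is that the two moves give~\eqref{key} directly, in a ball of any dimension, so that no minimizer is needed.

\subsection{Points of positive depth}

At an atom $x$, the first term on the right hand side of~\eqref{key} is at least $\mu(\{x\})$. To treat the support, we need that term to be positive somewhere in every ball of positive mass.

\begin{lemma} \label{lemma:positive}
If $\nu \in \Meas$ and $B$ is a convex Borel set with $\nu(B) > 0$, then $D(x;\nu) > 0$ for some $x \in B$.
\end{lemma}

This statement is not new, being a weak form of the centerpoint theorem of Rado \cite{Rado}. We prove it directly in a few lines, by choosing a convex set of positive mass and least dimension. That device is a standard one, close in spirit to the study of convex cores of measures in \cite{CM}.

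\section{Main Result} \label{section:main}

Each part of the theorem corresponds to a choice of the ball in Lemma~\ref{lemma:ball}. For part~\ref{support} we take a ball on whose closure the depth is constant. Then $D(\cdot;\mu|_B)$ vanishes in $B$, and $B$ has no mass by Lemma~\ref{lemma:positive}. For parts~\ref{extreme} and~\ref{jump} we take a segment.

\begin{theorem}[{Laketa and Nagy \cite[Theorem~3]{LN2022}}] \label{theorem:main}
The following holds for every $\mu \in \Meas$.
\begin{enumerate}[label=(\roman*)]
\item \label{support} If $A \subseteq \R^d$ is a subspace with more than one point, then
    \[ \supp(\mu|_A) \subseteq \cl_A\left( \bigcup_{\alpha \geq 0} \bd_A\left( D_\alpha(\mu) \cap A \right) \right). \]
The choice $A = \R^d$ gives $\supp(\mu) \subseteq \cl\left( \bigcup_{\alpha \geq 0} \bd(D_\alpha(\mu)) \right)$.
\item \label{extreme} If $x$ is an atom of $\mu$ and $D(x;\mu) - \mu(\{x\}) < \beta \leq D(x;\mu)$, then $x$ is an extreme point of $D_\beta(\mu)$.
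\item \label{jump} If $x, y, z \in \R^d$ satisfy $x \in L(y,z)$ and $D(z;\mu) > D(x;\mu)$, then
    \[ D(y;\mu) \leq D(x;\mu) - \mu(\{x\}). \]
\end{enumerate}
\end{theorem}

The argument for part~\ref{support} also recovers \cite[Lemma~2]{LN2022}, because a relatively open set with more than one point is a countable union of balls whose closures it contains.\footnote{In \cite{LN2022} that lemma is quoted from a manuscript then under review. We have not seen its original proof, and cannot exclude an overlap with ours in this step.} Some form of Lemma~\ref{lemma:positive} is implicit in any proof of the theorem. Indeed, if the depth vanishes identically, all the boundaries in part~\ref{support} are empty, and the claim is that $\mu = 0$.

\section{Examples} \label{section:examples}

Two further examples complement the lemmas; neither is used in the proof. The first explains why Lemma~\ref{lemma:ball} is applied at all points of a ball, and not only at those in the support.

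\begin{example}
Let $\mu \in \Meas[\R^2]$ be the uniform probability measure on the unit circle. Then $D(x;\mu) = \arccos(\Vert x \Vert)/\pi$ for $\Vert x \Vert \leq 1$, and the depth is zero elsewhere. In particular it is zero on $\supp(\mu)$, so the point in Lemma~\ref{lemma:positive} cannot always be found in the support. The non-empty boundaries of the central regions are the circles of radii $\cos(\pi\alpha) < 1$ for $0 < \alpha \leq 1/2$. None of them meets the support, and the closure in part~\ref{support} is therefore necessary.
\end{example}

The second example shows that~\eqref{key} also controls the amount of mass in a ball.

\begin{example}
The centerpoint theorem (\cite{Rado}, see also \cite[Lemma~6.3]{DG}) states that $\sup_{x \in \R^k} D(x;\nu) \geq \nu(\R^k)/(k+1)$ for every $\nu \in \Meas[\R^k]$. Take $B$ and $S$ as in~\eqref{ball} with $A$ of dimension $k$, and apply this to $\mu|_B$ inside $A$. At points of $A$, the depth of $\mu|_B$ is the same whether computed in $A$ or in $\R^d$, and it vanishes outside $B$. Lemma~\ref{lemma:ball} thus yields
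    \begin{equation} \label{oscillation}
    \mu(B) \leq (k+1) \left( \sup_{x \in B} D(x;\mu) - \inf_{w \in S} D(w;\mu) \right).
    \end{equation}
The constant is the best possible. Let $\mu$ consist of unit atoms at $k+1$ affinely independent points of $B$, and extend the corresponding barycentric coordinates to affine functions $\lambda_0, \dots, \lambda_k$ on $\R^d$. Each $x \in B$ has $\lambda_i(x) > 0$ for some $i$, and the halfspace $\{ y \colon \lambda_i(y) \geq \lambda_i(x) \}$ contains at most one atom. The difference in~\eqref{oscillation} is then at most $1$, while $\mu(B) = k+1$.
\end{example}

\section{Conclusion}

The restrictions that Theorem~\ref{theorem:main} places on the support and on the atoms have a common cause: mass inside a ball raises the depth somewhere in the ball above its infimum on the sphere. This can be seen with closed halfspaces alone, whether or not the depth is attained. The bound~\eqref{oscillation} makes the effect quantitative. It does not settle which measures are determined by their depth.

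\appendix

\section{Proof of Theorem~\ref{theorem:main}}

\begin{proof}[Proof of Lemma~\ref{lemma:ball}]
Write $m$ for the right hand side of~\eqref{key} and fix $u \neq 0$. We must show that $\mu(H_{x,u}) \geq m$. Let $p$ be the orthogonal projection of $u$ onto the linear space $A - c$.

If $p \neq 0$, the point $w = c + r p/\Vert p \Vert \in S$ satisfies $\ip{b}{u} < \ip{w}{u}$ for all $b \in B$. So $H_{w,u}$ is disjoint from $B$ and, since $x \in B$, it is contained in $H_{x,u}$. Therefore
    \[ \mu(H_{x,u}) \geq \mu(H_{x,u} \cap B) + \mu(H_{w,u}) \geq D(x;\mu|_B) + D(w;\mu) \geq m. \]

If $p = 0$, pick a non-zero $v \in A - c$. The previous case applies to each $u_n = u + v/n$. A point outside $H_{x,u}$ lies outside $H_{x,u_n}$ for all large $n$. As $\mu$ is finite, Fatou's lemma for the complements gives $\mu(H_{x,u}) \geq \limsup_{n \to \infty} \mu(H_{x,u_n}) \geq m$.
\end{proof}

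\begin{proof}[Proof of Lemma~\ref{lemma:positive}]
Among the convex Borel subsets of $B$ of positive $\nu$-mass, choose $C$ of least dimension. Let $x_1, x_2, \dots$ be a dense sequence in $C$, with repetitions allowed. If all $x_n$ have depth zero, there are halfspaces $H_n \ni x_n$ with $\sum_n \nu(H_n) < \nu(C)$. The Borel set $C' = C \setminus \bigcup_n H_n$ then has positive mass, and it is convex because the complement of each $H_n$ is. By minimality $\aff(C') = \aff(C)$, so $C'$ has non-empty interior in $\aff(C)$. It thus contains some $x_n$, which contradicts $x_n \in H_n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem:main}]
For part~\ref{support}, note that $\supp(\mu|_A) \subseteq A$, and let $c \in A$ lie outside the closure in question. Choose $B$ and $S$ as in~\eqref{ball} so that $B \cup S$ meets none of the sets $\bd_A(D_\alpha(\mu) \cap A)$. Being connected, $B \cup S$ is either contained in or disjoint from each $D_\alpha(\mu)$, so $D(\cdot;\mu)$ is constant on it. Lemma~\ref{lemma:ball} gives $D(x;\mu|_B) = 0$ for all $x \in B$, and Lemma~\ref{lemma:positive} with $\nu = \mu|_B$ gives $\mu(B) = 0$. Hence $c \notin \supp(\mu|_A)$.

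For the other two parts, let $x \in L(y,z)$ and apply Lemma~\ref{lemma:ball} with $B = L(y,z)$. Every $H_{x,u}$ contains $x$, so $D(x;\mu|_B) \geq \mu(\{x\})$ and
    \begin{equation} \label{segment}
    \min\left\{ D(y;\mu), D(z;\mu) \right\} \leq D(x;\mu) - \mu(\{x\}).
    \end{equation}
In part~\ref{extreme} we have $x \in D_\beta(\mu)$, and the right hand side of~\eqref{segment} is less than $\beta$. No open segment containing $x$ can thus have both endpoints in $D_\beta(\mu)$, that is, $x$ is extreme. In part~\ref{jump}, $D(z;\mu)$ exceeds the right hand side of~\eqref{segment}, so the minimum equals $D(y;\mu)$.
\end{proof}

\end{document}
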